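# Crumpling bounds and optimal designs for the size of a map in pose-graph SLAM

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many relative pose measurements are needed to show that a map is large? We study 2D/3D pose-graph SLAM with unit sensing range and fixed isotropic Gaussian and Langevin noise. The designer chooses the true poses and the graph, and may repeat edges. According to the Fisher information matrix (FIM), a straight chain of $2D$ measurements gives overwhelming evidence that the diameter exceeds $D$. We replace the FIM by the Kullback–Leibler (KL) divergence that it approximates, and obtain a different answer. For large $D$, and $k$ between a large constant and a small multiple of $\log\log D$, the best design with $kD$ measurements has divergence $D^{-\exp(-\Theta(k))}$ from the maps of diameter at most $D$. Divergence one requires $\Theta(D\log\log D)$ measurements. In particular, as $m\to\infty$, every design with $m$ measurements is indistinguishable from a map of diameter $O(m/\log\log m)$. A hierarchy of stayed masts shows that this order is sharp. For confidence bounds valid under all configurations, we prove that the required budget lies between the orders $D\log\log D$ and $D\log D$.**

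***Index Terms*—Pose-graph SLAM, Fisher information matrix, Cramér-Rao lower bound (CRLB), Kullback–Leibler divergence, optimal design**

## I. Introduction

Measurement networks for pose-graph SLAM are usually compared through their FIM. Chen et al. [1] derive this matrix and the CRLB on $\mathbb R^n\times SO(n)$, $n=2,3$, and relate its trace and determinant to the graph. In their simulations on fixed graphs, the CRLB is reached when the noise is small.

The FIM is the Hessian of the KL divergence at the true poses, so it compares the truth only with nearby maps. A map of very different shape may fit the data equally well, because a long chain of poses can buckle while each measurement hardly changes. Loop closures can prevent this, but they are themselves made of chains that can buckle. We ask how many measurements are needed to exclude buckling at every scale, so that the data show the map to be large.

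The answer is superlinear, by exactly a factor of order $\log\log D$.

### A. Contributions

Under the model of Section III, in both 2D and 3D, we prove the following.

- Every design with $m$ edges can be crumpled to diameter $O(m/\log\log m)$ at a divergence tending to zero (Theorem 1).
- An explicit family of designs resists crumpling with a matching number of edges (Theorem 2).
- These results give the threshold $\Theta(D\log\log D)$ and the trade-off between budget and divergence below it (Theorem 3).
- Below this threshold no uniformly valid confidence bound can establish that the diameter exceeds $D$, while $O(D\log D)$ measurements suffice (Theorem 4).

### B. Outline

Section II reviews earlier work, and Section III defines the design metric. Section IV treats arbitrary designs, and Section V constructs the masts. Section VI combines the two bounds, and Section VII concludes. The longer proofs are in the Appendices.

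### C. Notation

Logarithms are natural. We write $|\cdot|$ for Euclidean norm, cardinality or interval length, and $\hat y=y/|y|$. Translation by $z$ is $T_z$, and $\mathrm{Rot}(o,Q)$ is the map $x\mapsto o+Q(x-o)$. The positive constants $c,C$ depend at most on the noise parameters and may change between occurrences.

## II. Related work

The CRLB for synchronization of rotations is due to Boumal et al. [2]. Graph-based design metrics for SLAM are developed in [1], [3], [4], [5]. All of these metrics are functions of the FIM or of a Laplacian. Error growth with distance has been studied for linear relative measurements [6] and for group synchronization on grids [7]. Those models do not couple rotations with translations, and this coupling is what produces buckling.

In distance-based localization, Javanmard and Montanari [8] give upper and lower error bounds for random geometric graphs with bounded noise. Holmes-Cerfon et al. [9] give quantitative certificates that a given framework is almost rigid. Neither work optimizes over all graphs with a given number of short edges.

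Our metric is an instance of KL-optimal design for model discrimination [10], [11]. The interpretation of a pose graph as an elastic structure is classical [12].

The closest precedents for our construction come from mechanics. Farr and Mao [13] reduce the material in a compressed strut by recursively replacing its bars with space frames. Skelton and de Oliveira [14] iterate a "T-bar", consisting of a bar, transverse arms and strings. We take the recursion and the T-bar from these works. They analyze buckling loads within particular families of structures. Here we must control all configurations, including distant ones, and prove a matching bound for every graph. To our knowledge, no superlinear lower bound on the number of measurements was known for this problem.

## III. Problem formulation

### A. Measurement model

Let $n\in\{2,3\}$, and let $G=(V,E)$ be a weakly connected directed graph, with parallel edges allowed. A *configuration* $q$ assigns a pose $(x_v,R_v)\in\mathbb R^n\times SO(n)$ to each vertex. Its diameter is $\operatorname{diam}q=\max_{u,v}|x_u-x_v|$.

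For an edge $f=(u,v)$, put $t_f=R_u^\top(x_v-x_u)$ and $S_f=R_u^\top R_v$. We observe
$$p_f=t_f+\mathcal N(0,\sigma^2\mathrm{Id}),\qquad H_f=S_fZ_f .$$
Here $Z_f$ has the Langevin density proportional to $\exp(\kappa\operatorname{trace}Z)$. All noise terms are independent, and $\sigma,\kappa>0$ are fixed. This is the noise model of [1], with relative rotations expressed in the body frame as in [15]. A global rigid motion changes nothing, so we ignore the anchor.

A *design* is a pair $(G,q)$ with $|t_f|\le1$ for all edges. Competing configurations $q'$ are unrestricted. Define
$$\rho_f^2=|t_f'-t_f|^2+\|S_f'-S_f\|_F^2,\qquad \rho(q,q')^2=\sum_f\rho_f^2 .$$
The function $\rho$ satisfies the triangle inequality. By symmetry, $\mathbb EZ_f=\alpha\,\mathrm{Id}$ with $0<\alpha<1$. Hence the divergence between the laws of the data is
$$\mathrm{KL}(q,q')=\frac12\sum_f\Big(\sigma^{-2}|t_f'-t_f|^2+\kappa\alpha\|S'_f-S_f\|_F^2\Big),\tag{1}$$
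which lies between $c\rho^2$ and $C\rho^2$.

### B. A global design metric

The best evidence that $m$ measurements can give against a diameter of at most $D$ is
$$\mathcal K(m,D)=\sup_{(G,q):\,|E|\le m}\ \ \inf_{q':\,\operatorname{diam}q'\le D}\mathrm{KL}(q,q'),\tag{2}$$
where the supremum is over designs.

### C. What the FIM predicts

Suppose a design contains a straight path of $L$ unit edges, in direction $\tau$, from $a$ to $b$. Consider position velocities $\dot x_v$ and skew-symmetric angular velocities $\Omega_v$. Since $\langle\Omega_u\tau,\tau\rangle=0$, the quadratic form of the FIM is at least
$$\sigma^{-2}\sum_{(u,v)\in\text{path}}|\dot x_v-\dot x_u-\Omega_u(x_v-x_u)|^2\ \ge\ \frac{\langle\dot x_b-\dot x_a,\tau\rangle^2}{\sigma^2L}.$$
So the CRLB for $|x_a-x_b|$ is at most $\sigma^2L$. For $L=2D$, the linearized model gives divergence at least $D/(4\sigma^2)$ to halving this distance. We shall see that in fact $\mathcal K(2D,D)\to0$.

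## IV. Crumpling an arbitrary pose graph

### A. Moving one side of a slab

Fix a configuration whose edges have length at most 2, and a unit vector $\tau$. Call $\xi_v=\langle x_v,\tau\rangle$ the *abscissa* of $v$. All intervals below have the form $I=[s,t)$ with $|I|\ge6$.

For $F\subseteq E$, let $F_I$ consist of the edges of $F$ whose smaller endpoint abscissa lies in $I$. A connected component of $F_I$ is *crossing* if it has a vertex with $\xi_v<s+2$ and a vertex with $\xi_v\ge t$.

A *deformation* applies a proper rigid motion $g_v$ to each pose. If $g_u^{-1}g_v=g$ has rotation part $Q$, then for $f=(u,v)$,
$$\rho_f^2=|gx_v-x_v|^2+\|Q-\mathrm{Id}\|_F^2.\tag{3}$$
For a rigid motion $g$, let $\mathcal E(F,I,g)$ be the infimum of $\sum_{f\in F}\rho_f^2$ over deformations satisfying
$$g_v=\mathrm{id}\ \text{ if }\xi_v<s+2,\qquad g_v=g\ \text{ if }\xi_v\ge t .$$
Only edges in $F_I$ contribute to this sum.

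**Lemma 1.** *The following rules hold.*

*(R1) If $I_1,\dots,I_N\subseteq I$ are disjoint and ordered from left to right, then $\mathcal E(F,I,g_1\cdots g_N)\le\sum_l\mathcal E(F,I_l,g_l)$.*

*(R2) $\mathcal E(F,I,g)=\sum_\Gamma\mathcal E(\Gamma,I,g)$, summed over the crossing components of $F_I$. Each such $\Gamma$ has at least $|I|/3$ edges, and $\Gamma_J$ has a crossing component for every $J\subseteq I$.*

*(R3) $\mathcal E(F,I,g)\le|F_I|\max_x\big(|gx-x|^2+\|Q-\mathrm{Id}\|_F^2\big)$, where $Q$ is the rotation part of $g$ and $x$ ranges over the vertex positions of $F_I$.*

*(R4) $\mathcal E(F,I,T_zg)^{1/2}\le\mathcal E(F,I,g)^{1/2}+3|z|\,|F_I|^{1/2}/|I|$.*

*Proof:* See Appendix A.

Let $\Lambda\ge256$ be a power of two, and put
$$\delta_r=\Lambda^{-3^{r+1}},\qquad\gamma_r=40^{-r}.$$
Call $g$ a *$d$-push* of $(F,I)$ if its rotation angle is at most $d/|I|$ and
$$|gx-x+d\tau|\le d/\Lambda^2$$
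at every vertex position $x$ of $F_I$. Thus a push is nearly a translation that compresses the slab by $d$. The key fact is that pushing a sparse slab is cheap, whatever its geometry.

**Lemma 2.** *Let $r\ge0$ be an integer with $5(r+2)\le\Lambda$, and let $h=|I|$ satisfy $h^{\gamma_r}\ge\Lambda^6$. Suppose $F_I$ is connected and $|F_I|\le rh/9$. Then every $d$-push $g$ with $0\le d\le\delta_rh$ satisfies*
$$\mathcal E(F,I,g)\le h^{-\gamma_r}.$$

*Proof:* See Appendix B.

The proof creates three hinges and folds the graph at them. Where the graph is a single thin strand, a hinge is made by gradual bending. Where it separates into several strands, each is sparser than the whole. These can be pushed by induction, and unequal pushes make a hinge.

### B. The crumpling bound

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $k\ge1$ be an integer and let $\log m\ge e^{Ak}$. Every design with at most $m$ edges admits a configuration $q'$ with*
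$$\operatorname{diam}q'\le 2m/k,\qquad \rho(q,q')\le m^{-\exp(-Ak)}.$$
*In particular, for large $m$ one can achieve $\operatorname{diam}q'\le Cm/\log\log m$ and $\rho(q,q')\le e^{-\sqrt{\log m}}$.*

*Proof:* Put $r=36k$, and let $\Lambda$ be the least power of two that is at least $\max(256,5(r+2))$. Write $\delta=\delta_r$, $\gamma=\gamma_r$ and $h=\delta^2m$. For a large enough absolute $A$,
$$m^{\gamma/4}\ge\delta^{-4},\qquad \gamma/4\ge e^{-Ak}.$$
The first inequality gives $h^\gamma\ge\Lambda^6$.

We deform the configuration in rounds. While the accumulated $\rho$ is at most 1, all edges have length at most 2.

Suppose the current width $X$ in some coordinate direction $\tau$ exceeds $m/k$. Place $\lfloor X/h\rfloor\ge X/(2h)$ disjoint intervals of length $h$ in the range of abscissae. Fewer than $X/(4h)$ of them have $|E_I|>4kh$. Select all the others. Their number $N$ satisfies
$$\frac{m}{4kh}\le N\le 2\delta^{-2}.$$

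Each selected interval has at most $12k<\Lambda$ crossing components. Apply Lemma 2 to each component with $g=T_{-\delta h\tau}$, and combine the deformations by (R2) and (R1). This round has
$$\rho^2\le N\Lambda h^{-\gamma}\le2\Lambda\delta^{-4}m^{-\gamma}.\tag{4}$$

Call a vertex *free* if its abscissa lies in $[s+2,t)$ for a selected interval $[s,t)$. Every other vertex is translated by $-\delta h\tau$ once for each selected interval to its left. The non-free vertices therefore have new width at most $X-N\delta h$ in direction $\tau$. Their other coordinates do not change.

Since $G$ is connected, each free vertex is joined to a non-free one by a path in the corresponding $E_I$. It thus ends within distance $8kh$ of a non-free vertex. So the sum of the $n$ coordinate widths decreases by at least
$$\frac{\delta m}{4k}-48kh\ \ge\ \frac{\delta m}{8k}.$$

Initially this sum is at most $3m$, so there are at most $24k/\delta$ rounds. By (4), the accumulated $\rho$ during the first $24k/\delta+1$ rounds is at most
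$$\delta^{-4}m^{-\gamma/2}\le m^{-\gamma/4}\le1 .$$
This also justifies the bound on edge lengths used in every round. At termination all widths are at most $m/k$, which proves the first assertion. For the second, take $k=\lfloor(\log\log m)/(2A)\rfloor$. ∎

## V. Stayed masts

### A. Construction

Fix an integer $j_0\ge0$. We define a design $M_j$, the *mast of order $j$*, with two ends at distance $2^j$. For $j\le j_0$ it is a straight path of $2^j$ unit edges, and we call it *plain*.

For $j>j_0$, put $i=\lfloor24j/25\rfloor$ and $l=\lfloor23j/25\rfloor$, and proceed as follows.

1. Join $2^{j-i}$ copies of $M_i$ end to end along a line. These are the *segments*, and their shared ends are the *joints*.
2. At each joint attach $2(n-1)$ copies of $M_l$, each by one end. These *arms* point in the directions $\pm\tau_1,\dots,\pm\tau_{n-1}$, where the $\tau_\beta$ are orthonormal and perpendicular to the line.
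3. Join the tip of each arm to the far end of each of the two adjacent segments by a straight path of $2^{i+1}$ equal edges. These paths are the *stays*. Their edges have length in $[1/2,1]$.

Parts share only the specified vertices, even if they overlap in space. Pose orientations and edge directions are arbitrary. The *submasts* of a mast are the mast itself and, recursively, the submasts of its segments and arms.

Let $\mu_j$ be the number of edges of $M_j$ divided by $2^j$. For $j>j_0$,
$$\mu_j\le(1+8\cdot2^{-j/25})\max(\mu_i,\mu_l)+16.\tag{5}$$
The product $\prod_j(1+8\cdot2^{-j/25})$ converges. By induction, $\mu_j$ is at most a constant times one plus the number of iterations of $j\mapsto\lfloor24j/25\rfloor$ needed to reach a value at most $j_0$. Thus
$$\mu_j\le C\Big(1+\log\frac{j+1}{j_0+1}\Big),\qquad j\ge j_0.\tag{6}$$

### B. Global rigidity

Let $q'$ be any configuration of the mast, and put $Q_v=R'_vR_v^\top$. For a submast $M$, let $y(M)$ be the vector between its ends in $q'$. Let $\tau(M)$ be the corresponding unit vector in the design.

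The *chord error* of a submast of order $s$ is $\big||y(M)|-2^s\big|$. Let $\lambda(M)$ be the sum of the chord errors of all plain submasts of $M$ and the absolute length errors of all stay edges in $M$, including those in its submasts.

**Lemma 3.** *There is an absolute $\epsilon_0\in(0,1/8]$ with the following property. Suppose that:*

*(H1) for every plain submast $M$ of $M_j$ and each end $v$ of $M$, we have $|Q_v\tau(M)-\hat y(M)|\le\epsilon_0$;*

*(H2) every submast $M$ of $M_j$, of order $s$, has $\lambda(M)\le\epsilon_02^{4s/5}$.*

*Then the chord error of $M_j$ is at most $2\lambda(M_j)$.*

*Proof:* See Appendix C.

**Theorem 2.** *There are absolute constants $A',\epsilon_1>0$ with the following property. For every $L=2^j$ and real $k\ge1$, some design with at most $A'kL$ edges has poses $a,b$ at distance $L$ such that*
$$\rho(q,q')\le\epsilon_1L^{-\exp(-k)}\quad\Longrightarrow\quad\big||x_a'-x_b'|-L\big|\le L^{4/5}.$$

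*Proof:* Use $M_j$ with $j_0=\lfloor je^{-k}\rfloor$. The edge count follows from (6), and the hypothesis gives $\rho\le\epsilon_12^{-j_0}$.

For an edge $f=(u,v)$ we have
$$|x'_v-x'_u-Q_u(x_v-x_u)|\le\rho_f,\qquad\|Q_v-Q_u\|_F\le\rho_f .$$
Consider a plain submast of length $U\le2^{j_0}$, and let $b_0=\sum_f\rho_f\le\sqrt U\rho$, summed over its edges. Adding the inequalities along the path gives $|y-UQ_v\tau|\le2Ub_0$ at each of its vertices $v$. Its chord error is therefore at most $2Ub_0$, and
$$|Q_v\tau-\hat y|\le4b_0.\tag{7}$$
This gives (H1) for small $\epsilon_1$.

For a submast $M$ of order $s$, Cauchy–Schwarz and (6) give
$$\lambda(M)\le2^{j_0+1}\sum_{f\in M}\rho_f\le C\,2^{j_0}\rho\sqrt{2^s\log(s+2)}.\tag{8}$$
This gives (H2) for small $\epsilon_1$. Lemma 3 completes the proof. ∎

## VI. The optimal design metric

### A. The threshold and the trade-off

**Theorem 3.** *Let $n\in\{2,3\}$ and fix $\sigma,\kappa>0$. There are constants $c,C,D_0$ such that the following hold for $D\ge D_0$.*

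*(a) If $C\le k\le c\log\log D$, then*
$$D^{-\exp(-ck)}\le\mathcal K(kD,D)\le D^{-\exp(-Ck)}.$$

*(b) If $m\le cD\log\log D$, then $\mathcal K(m,D)\le e^{-\sqrt{\log D}}$. If $m\ge CD\log\log D$, then $\mathcal K(m,D)\ge1$.*

*Proof:* For $1\le k\le(\log\log D)/(6A)$, apply Theorem 1 with $m=kD$ and the integer $\lceil2k\rceil\le3k$. By (1), for large $D$,
$$\mathcal K(kD,D)\le CD^{-2\exp(-3Ak)}\le D^{-\exp(-3Ak)}\le e^{-\sqrt{\log D}}.$$
Since $\mathcal K$ is nondecreasing in $m$, this proves both upper bounds.

For the lower bounds, take $L=2^j\in[2D,4D)$ and apply Theorem 2 with parameter $k/(4A')$. A configuration of diameter at most $D$ violates its conclusion. Thus, for $k\ge4A'$,
$$\mathcal K(kD,D)\ge c\,(4D)^{-2\omega^2},\qquad \omega=e^{-k/(8A')}.\tag{9}$$
In the range of (a), with suitable constants, $(\log D)^{-1/2}\le\omega\le1/8$. The right side of (9) is then at least $D^{-\omega}$ for large $D$, which proves (a).

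For $k=4A'\log\log D$, the right side of (9) is bounded below by a positive constant. Repeating every edge a fixed number of times raises the divergence to 1. ∎

### B. Confidence bounds

**Theorem 4.** *Let $n\in\{2,3\}$ and fix $\sigma,\kappa>0$.*

*(a) Consider a design $(G,q)$ with $m$ edges. Let $\widehat D$ be a statistic with $P_{q'}(\widehat D\le\operatorname{diam}q')\ge1-\eta$ for every configuration $q'$ of $G$. Then*
$$P_q\big(\widehat D>Cm/\log\log m\big)\le\eta+o(1)$$
*as $m\to\infty$, uniformly over designs and statistics.*

*(b) For large $L=2^j$, there is a design with $O(L\log L)$ edges, two poses at distance $L$, and a confidence interval for their distance with the following properties. Its coverage is at least $1-1/L$ under every configuration. Under the design, it lies within $L\pm L^{4/5}$ with probability at least $1-1/L$.*

*Proof:* For (a), use the coverage inequality at the crumpled configuration of Theorem 1. By (1) and Pinsker's inequality, its law is within total variation distance $o(1)$ of $P_q$. For (b), see Appendix D. ∎

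### C. Discussion and comparison

*1) The CRLB.* A design containing a straight path of length $L$ has CRLB at most $\sigma^2L$ for the distance between its ends. If it has $o(L\log\log L)$ edges, the data nevertheless cannot distinguish that distance from one that is $o(L)$. This is compatible with [1], where the graph is fixed and the noise decreases. Here the noise is fixed and the graph grows.

On the full mast, with $j_0=0$, Lemma 3 and (8) show that $\rho\le\epsilon_1$ changes the distance by at most $C\rho\sqrt{L\log\log L}$ for large $L$. This matches the sensitivity of the linearized chain up to a factor of order $\sqrt{\log\log L}$.

*2) Certifiable solvers.* Theorem 1 gives a perturbation of the noise-free data, of total Euclidean norm $o(1)$, which the crumpled map fits exactly. That map is then a global maximum likelihood solution with zero residual. An optimality certificate such as that of [15] cannot reveal the problem.

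*3) The double logarithm.* Each stage of the mast adds a constant number of edges per unit length and raises the length to a fixed power. Each stage of Lemma 2 removes a constant number of edges per unit length and takes at worst a fixed root of the length. Both recursions therefore have depth of order $\log\log D$.

## VII. Conclusion and Future Work

With unit sensing range and fixed isotropic noise, $\Theta(D\log\log D)$ measurements are necessary and sufficient to separate a map, by KL divergence one, from all maps of diameter at most $D$. The linearized model misses this threshold in both 2D and 3D.

The results are asymptotic. Our constants are very large, and we make no numerical claim about graphs of benchmark size. Two questions remain open. One is the leading constant in Theorem 3(b). The other is the exact budget for uniformly valid confidence bounds, which Theorem 4 places between the orders $D\log\log D$ and $D\log D$.

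## Appendix A: Proof of Lemma 1

For (R1), take deformations $(g_v^l)$ for the intervals $I_l$, and set $g_v=g_v^1\cdots g_v^N$. On an edge of $F_{I_l}$, the earlier factors agree at both endpoints and the later factors are the identity. By (3), the edge has its original cost. On an edge in none of the $F_{I_l}$, every factor agrees at both endpoints, so its cost is zero.

For (R2), components can be deformed independently. A non-crossing component can be assigned a constant motion, either $\mathrm{id}$ or $g$. A crossing path has at least $(|I|-2)/2\ge|I|/3$ edges.

Given $J=[s',t')\subseteq I$, take the first vertex of such a path with abscissa at least $t'$. Take also the last earlier vertex with abscissa below $s'+2$. The subpath between them lies in $\Gamma_J$ and crosses $J$.

For (R3), use only the motions $\mathrm{id}$ and $g$, and note that $|g^{-1}x-x|=|gx-x|$.

For (R4), let $\chi$ increase linearly from 0 at $s+2$ to 1 at $t$, and be constant outside this range. Replace $g_v$ by $T_{\chi(\xi_v)z}g_v$. Relative rotations do not change. Each relative translation in $F_I$ changes by at most $3|z|/|I|$, and the other edges remain undistorted. Apply the triangle inequality. ∎

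## Appendix B: Proof of Lemma 2

We use induction on $r$. By (R2), we may assume that $F_I$ is crossing. Then $r\ge3$, and every $F_J$ with $J\subseteq I$ has a crossing component. Put
$$\delta=\delta_{r-1}\le\Lambda^{-27},\qquad w_0=h^{1/20},\qquad\eta=\Lambda^5h^{-2\gamma_r}.$$
Note that $\delta_r=\delta^3$. Since $h^{\gamma_r}\ge\Lambda^6$, it suffices to prove $\mathcal E(F,I,g)\le3\eta$.

We consider only subintervals obtained from $I$ by repeated halving and having length at least $w_0$. Call $J$ *sparse* if $|F_J|\le(r+2)|J|/9$. In that case $F_J$ has at most $\Lambda$ crossing components. Each component has at most $\Lambda|J|/45$ edges and diameter at most $\Lambda|J|/20$.

Call $J$ *split* if it is sparse and has at least two crossing components. By (R2), each crossing component $\Gamma$ of a split interval has at most $(r-1)|J|/9$ edges. Also $|J|^{\gamma_{r-1}}\ge h^{2\gamma_r}$. The induction hypothesis therefore gives
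$$\mathcal E(\Gamma,J,g')\le h^{-2\gamma_r}\quad\text{for every $d'$-push $g'$ of $(\Gamma,J)$ with }d'\le\delta|J|.\tag{10}$$

If some split $J$ has $\delta|J|\ge d$, apply (10) to $g$ itself and use (R1) and (R2). This proves the lemma. From now on assume that
$$\delta|J|<d\quad\text{for every split }J.\tag{11}$$
In particular, split intervals are shorter than $\delta^2h<h/\Lambda$.

### 1) Three hinges

Divide $I$ into $\Lambda$ equal parts. At least $\Lambda/(r+1)\ge5$ parts have at most $(r+1)/9$ edges per unit length. Choose three pairwise nonadjacent such parts $I_1,I_2,I_3$, from left to right.

*Claim.* For each $l$ there are a vertex position $o_l$ of $F_{I_l}$ and a number $0\le d_l\le d/\Lambda^3$ such that
$$\mathcal E\big(F,I_l,T_{-d_l\tau}\mathrm{Rot}(o_l,Q)\big)\le\eta\tag{12}$$
for every rotation $Q$ of angle at most $\delta\Lambda^{-6}$.

Call $J\subseteq I_l$ *good* if it and all its ancestors in the halving of $I_l$ are sparse. The maximal non-sparse intervals are disjoint, and they cover at most a fraction $(r+1)/(r+2)$ of $I_l$. Hence good intervals cover at least a fraction $1/\Lambda$ of $I_l$ at every scale under consideration.

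*a) Some good interval is split.* Choose a longest one, $J$. By (11), $J\ne I_l$. Its parent $J'$ is good and not split, so $F_{J'}$ has a unique crossing component $\Gamma$. The diameter of $\Gamma$ is at most $\Lambda|J|$.

Choose $o_l$ in $\Gamma$, and put $d_l=\delta|J|/\Lambda^3$. By (11), $d_l<d/\Lambda^3$. The motion $g'$ in (12) is a $d_l$-push of $(\Gamma,J)$, because its angle is at most $d_l/|J|$ and
$$|\mathrm{Rot}(o_l,Q)x-x|\le\delta\Lambda^{-6}\cdot\Lambda|J|=d_l/\Lambda^2$$
on $\Gamma$. Every crossing component of $\Gamma_J$ is also a crossing component of $F_J$. Thus (R1), (R2) and (10) give
$$\mathcal E(F,I_l,g')\le\mathcal E(\Gamma,J',g')\le\mathcal E(\Gamma,J,g')\le\Lambda h^{-2\gamma_r}\le\eta .$$

*b) No good interval is split.* Every good interval then has exactly one crossing component. Choose halving scales $w\in[w_0,2w_0)$ and $w'\in[h^{1/3},2h^{1/3})$. By averaging, some good interval $J'$ of length $w'$ contains good intervals $J_1,\dots,J_N$ of length $w$, listed from left to right, with $N\ge w'/(\Lambda w)$.

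Choose $o_l$ in the crossing component of $F_{J'}$, and put $d_l=0$. Choose a vertex position $z_s$ in the crossing component of each $F_{J_s}$. By (R2) and uniqueness, these components lie in that of $F_{J'}$. Hence $|z_s-o_l|\le\Lambda w'$.

Let $g_s=\mathrm{Rot}(z_s,Q^{1/N})$, where the root has angle at most $1/N$. By (R2) and (R3),
$$\mathcal E(F,J_s,g_s)\le2\Lambda^3w^3/N^2 .$$
By (R1),
$$\mathcal E(F,I_l,g_1\cdots g_N)\le2\Lambda^4w^4/w'\le32\Lambda^4h^{-2/15}.$$
The product $g_1\cdots g_N$ has rotation part $Q$. It moves $o_l$ by at most $\sum_s|g_so_l-o_l|\le\Lambda w'$. Therefore
$$\mathrm{Rot}(o_l,Q)=T_zg_1\cdots g_N\quad\text{with }|z|\le\Lambda w'.$$
Apply (R4) in $I_l$, using $|F_{I_l}|\le h$ and $|I_l|=h/\Lambda$. The left side of (12) is at most
$$64\Lambda^4h^{-2/15}+72\Lambda^4h^{-1/3}\le\eta .$$
This proves the claim.

### 2) Folding at the hinges

By (R1) and (12), it remains to write
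$$g=\prod_{l=1}^3T_{-d_l\tau}\mathrm{Rot}(o_l,Q_l)\tag{13}$$
with all three angles at most $\delta\Lambda^{-6}$. Define
$$y_1=o_2-o_1-d_2\tau,\quad y_2=o_3-o_2-d_3\tau,\quad z=y_1+y_2,\quad z'=go_3-o_1+d_1\tau .$$
Evaluating at $o_3$ shows that (13) holds provided
$$Q_1(y_1+Q_2y_2)=z'$$
and $Q_1Q_2Q_3$ is the rotation part of $g$.

The separation of the $I_l$ and the diameter bound for $F_I$ give
$$\langle y_1,\tau\rangle,\ \langle y_2,\tau\rangle\ge\frac h{2\Lambda},\qquad |y_1|,\ |y_2|,\ |z|\le\frac{\Lambda h}{10}.$$
Since $g$ is a $d$-push, $z'=z-d\tau+\zeta$ with $|\zeta|\le2d/\Lambda^2$. Consequently,
$$-\Lambda hd\ \le\ |z'|^2-|z|^2\ \le\ -\frac{2dh}\Lambda+\frac{2dh}{5\Lambda}+4d^2\ \le\ 0 .$$

Let $\beta$ be the angle between $y_1$ and $y_2$, and put
$$\Delta=\frac{|z|^2-|z'|^2}{2|y_1||y_2|}\in[0,\,2\Lambda^3\delta_r].$$
Both $\hat y_1$ and $\hat y_2$ have $\tau$-component at least $5/\Lambda^2$. Hence
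$$1+\cos\beta=\tfrac12|\hat y_1+\hat y_2|^2\ge\Lambda^{-4}\ge\Delta .$$
There is thus $\beta'\in[\beta,\pi]$ with $\cos\beta'=\cos\beta-\Delta$. The inequality $\cos\beta-\cos\beta'\ge2(\beta'-\beta)^2/\pi^2$ gives $\beta'-\beta\le\Lambda^2\sqrt{\delta_r}$.

Let $Q_2$ rotate $y_2$ away from $y_1$ through $\beta'-\beta$, in a plane containing both vectors. Then $z''=y_1+Q_2y_2$ satisfies
$$|z''|=|z'|\ge\frac h{2\Lambda},\qquad|z''-z'|\le\frac{\Lambda^3h\sqrt{\delta_r}}5 .$$
So a rotation $Q_1$ of angle at most $\Lambda^4\sqrt{\delta_r}$ takes $z''$ to $z'$. The remaining rotation $Q_3$ is now determined, and its angle is at most $\Lambda^5\sqrt{\delta_r}$. Finally,
$$\Lambda^5\sqrt{\delta_r}=\Lambda^5\delta^{3/2}\le\delta\Lambda^{-6}.$$
This establishes (13). ∎

## Appendix C: Proof of Lemma 3

Put
$$A_s=1+384^2\epsilon_0\sum_{r=1}^s2^{-r/25},\qquad B_s=1+768\sum_{r=1}^s2^{-3r/25}.$$
Choose $\epsilon_0\le1/8$ so that $A_s\le2$ and $B_s\epsilon_0\le1/10$ for all $s$. We prove by induction that every submast $M$ of order $s$ satisfies:

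(i) its chord error is at most $A_s\lambda(M)$;

(ii) $|Q_v\tau(M)-\hat y(M)|\le B_s\epsilon_0$ at both ends $v$.

For plain submasts, these follow from the definition of $\lambda$ and from (H1).

Let $M$ be non-plain, with segment length $U$ and arm length $W$. Then $2^{23s/25}/2\le W\le U$. Write $\lambda=\lambda(M)$. By (H2), $\lambda\le W/4$.

For a joint $O$, let $\lambda_O$ be the part of $\lambda$ coming from its two segments, its arms and its stays. Then $\lambda_O\le\lambda$ and $\sum_O\lambda_O\le2\lambda$.

### 1) One joint

In $q'$, let $y_+,y_-$ be the vectors from $O$ to the far ends of its two segments. Let $z$ be the vector from $O$ to any of its arm tips. By (i), and the triangle inequality along the stays,
$$|y_\pm|\ge U-2\lambda_O\ge U/2,\qquad |z|\ge W-2\lambda_O\ge W/2,$$
$$|y_\pm-z|\le\sqrt{U^2+W^2}+\lambda_O .$$
It follows that
$$2\langle y_\pm,z\rangle=|y_\pm|^2+|z|^2-|y_\pm-z|^2\ge-12U\lambda_O .$$
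For the turning vector $b_O=\hat y_++\hat y_-$, this gives
$$\langle b_O,\hat z\rangle\ge-48\lambda_O/W\quad\text{for every arm at }O.\tag{14}$$

By (ii), $\hat y_\pm$ is within $1/10$ of $\pm Q_O\tau(M)$. Since $b_O\perp\hat y_+-\hat y_-$, we have
$$|\langle b_O,Q_O\tau(M)\rangle|\le|b_O|/10 .$$
Thus one of the vectors $\pm Q_O\tau_\beta$ has inner product at most $-0.7|b_O|$ with $b_O$. By (ii), the corresponding arm direction is within $1/10$ of that vector. For this arm, $\langle b_O,\hat z\rangle\le-|b_O|/2$. Together with (14), this yields
$$|b_O|\le96\lambda_O/W .$$

### 2) The whole mast

Let $y_1,y_2,\dots$ be the successive segment chords. Consecutive directions differ by a vector $b_O$. Hence any two of these directions differ by at most
$$\theta=192\lambda/W\le384\epsilon_02^{-3s/25}.$$
By (i), $\sum_r|y_r|$ is within $A_{s-1}\lambda$ of $2^s$. In particular, it is at most $2^{s+1}$. Projecting onto $\hat y_1$ gives
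$$0\le\sum_r|y_r|-|y(M)|\le2^s\theta^2\le384^2\epsilon_02^{-s/25}\lambda .$$
The last step uses (H2) and $W\ge2^{23s/25}/2$. This proves (i).

The vector $y(M)/\sum_r|y_r|$ is a convex combination of the $\hat y_r$. So $\hat y(M)$ is within $2\theta$ of each $\hat y_r$. Applying (ii) to the first and last segments proves (ii) for $M$. ∎

## Appendix D: Proof of Theorem 4(b)

Use $M_j$ with $j_0=0$. Give the plain edges *type* 0. Give type $r$ to the stay edges introduced in a submast of order $r$. All edges of one type have the same design length, which lies in $[1/2,1]$.

Above order $r$, the count of type-$r$ edges obeys (5) without the additive term. Thus a submast of order $s$ contains at most $C2^s$ edges of each type.

Measure each type-$r$ edge $\lceil K\log L/(r+1)^2\rceil$ times, where $K$ is a large constant. The total number of measurements is $O(KL\log L)$.

### 1) The interval

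For each plain edge, compute the entrywise means of its observations $p$ and $H$. For each submast and each type, compute the means of
$$|p|,\qquad e^{-|p|^2/(6\sigma^2)},\qquad e^{-|p|^2/(2\sigma^2)}\tag{15}$$
over all observations of that type in the submast.

Each summand is bounded or is a Lipschitz function of a Gaussian vector. By Hoeffding's inequality and Gaussian concentration [16], a mean of $T$ such independent terms is within $C\sqrt{\log L/T}$ of its expectation, except with probability $L^{-3}$. This holds under every configuration.

Let $\mathcal C$ consist of the configurations whose expectations are all within these tolerances of the observed means. There are $O(L\log L)$ means, so for large $L$ the true configuration belongs to $\mathcal C$ with probability at least $1-1/L$. Report the smallest interval containing the end-to-end distances of all members of $\mathcal C$. It has the required coverage.

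### 2) Its length under the design

Suppose the design $q$ belongs to $\mathcal C$, and let $q'\in\mathcal C$. Their expectations differ by at most twice the tolerances. On each plain edge this gives $\rho_f\le CK^{-1/2}$. By (7), hypothesis (H1) holds for large $K$.

Now fix a submast and a type $r$, with $\nu\ge1$ edges of design length $\ell$. Let $\ell_f$ be their lengths in $q'$. The expectations of the three means differ between $q$ and $q'$ by at most
$$\varepsilon=C(r+1)/\sqrt{K\nu}.$$

For an edge of length $x$, the expectations in (15) are $\Psi(x)$ and fixed positive multiples of $\phi(x)$ and $\phi(x)^2$. Here $\phi(x)=e^{-x^2/(8\sigma^2)}$, and $\Psi(x)-x$ is bounded and Lipschitz.

The last two statistics show that the average of $(\phi(\ell_f)-\phi(\ell))^2$ is at most $C\varepsilon$. Since
$$|\phi(x)-\phi(\ell)|\ge c\min(|x-\ell|,1)\qquad(x\ge0),$$
the average of $\min(|\ell_f-\ell|,1)$ is at most $C\sqrt\varepsilon$.

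The first statistic then bounds the average of $\ell_f-\ell$ by $C(\varepsilon+\sqrt\varepsilon)$. The negative part of $\ell_f-\ell$ is at most $\min(|\ell_f-\ell|,1)$. Therefore
$$\sum_f|\ell_f-\ell|\le C\nu(\varepsilon+\sqrt\varepsilon)\le CK^{-1/4}(r+1)\nu^{3/4}.$$

Summing over types, every submast of order $s$ satisfies
$$\lambda(M)\le CK^{-1/4}(s+1)^22^{3s/4}\le\epsilon_02^{4s/5}$$
for large $K$. This is (H2). By Lemma 3, the end-to-end distance in $q'$ is within $L^{4/5}$ of $L$. ∎

## References

[1] Y. Chen, K. Khosoussi, S. Huang, L. Zhao, and G. Dissanayake, "Cramér-Rao bounds and optimal design metrics for pose-graph SLAM," manuscript.

[2] N. Boumal, A. Singer, P.-A. Absil, and V. D. Blondel, "Cramér-Rao bounds for synchronization of rotations," arXiv:1211.1621.

[3] K. Khosoussi, G. S. Sukhatme, S. Huang, and G. Dissanayake, "Designing sparse reliable pose-graph SLAM: A graph-theoretic approach," arXiv:1611.00889.

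[4] J. A. Placed and J. A. Castellanos, "A general relationship between optimality criteria and connectivity indices for active graph-SLAM," arXiv:2110.01289.

[5] K. J. Doherty, D. M. Rosen, and J. J. Leonard, "Spectral measurement sparsification for pose-graph SLAM," arXiv:2203.13897.

[6] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," arXiv:0904.2863.

[7] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," arXiv:1706.08561.

[8] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," arXiv:1103.1417.

[9] M. Holmes-Cerfon, L. Theran, and S. J. Gortler, "Almost-rigidity of frameworks," arXiv:1908.03802.

[10] A. C. Atkinson and V. V. Fedorov, "The design of experiments for discriminating between two rival models," *Biometrika*, vol. 62, 1975.

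[11] J. López-Fidalgo, C. Tommasi, and P. C. Trandafir, "An optimal experimental design criterion for discriminating between non-normal models," *Journal of the Royal Statistical Society, Series B*, vol. 69, 2007.

[12] M. Golfarelli, D. Maio, and S. Rizzi, "Elastic correction of dead-reckoning errors in map building," in *IEEE/RSJ International Conference on Intelligent Robots and Systems*, 1998.

[13] R. S. Farr and Y. Mao, "Fractal space frames and metamaterials for high mechanical efficiency," *EPL*, vol. 84, 14001, 2008.

[14] R. E. Skelton and M. C. de Oliveira, *Tensegrity Systems*. Springer, 2009.

[15] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," arXiv:1612.07386.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
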